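\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\begin{document}

\title{The joint range of Holevo's just-as-good fidelity, Uhlmann's fidelity, and the trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo's just-as-good fidelity and Uhlmann's fidelity each bound the trace distance of two quantum states, by inequalities of the same form. I ask what they say about the trace distance when both are known, and I answer by determining all values that the three quantities can take together. Part of the boundary of this set is a new lower bound on the trace distance. It is strictly stronger than the lower bounds of Holevo and of Fuchs and van de Graaf whenever the states do not commute. Every point of the set is attained by two qutrit states. The bound amounts to a family of sharp matrix inequalities whose endpoints are the Powers--St{\o}rmer and Araki--Yamagami inequalities. For finite-dimensional systems, the appendices identify all cases of equality and determine the joint range of the Holevo, Uhlmann, and Matsumoto fidelities.
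\end{abstract}

\section{Introduction}

Two fidelities for quantum states $\rho$ and $\sigma$ date from the 1970s. One is Holevo's just-as-good fidelity $F_H$ \cite{Hol72}, and the other is Uhlmann's fidelity $F$ \cite{U76}. I abbreviate their square roots and the normalized trace distance as
\begin{align}
h&\equiv\sqrt{F_H}(\rho,\sigma)=\Tr\{\sqrt{\rho}\sqrt{\sigma}\},\nonumber\\
f&\equiv\sqrt{F}(\rho,\sigma)=\Vert\sqrt{\rho}\sqrt{\sigma}\Vert_1,\label{eq:defs}\\
T&\equiv\tfrac12\Vert\rho-\sigma\Vert_1.\nonumber
\end{align}
The inequalities of Holevo \cite{Hol72} and of Fuchs and van de Graaf \cite{FG99} then read, respectively,
\begin{align}
1-h&\leq T\leq\sqrt{1-h^2},\label{eq:holevo}\\
1-f&\leq T\leq\sqrt{1-f^2}.\label{eq:fvdg}
\end{align}
The lower bound in \eqref{eq:holevo} is also known as the Powers--St{\o}rmer inequality \cite{PS70}. The fidelities are related to each other by
\begin{equation}
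f^2\leq h\leq f,\label{eq:fh}
\end{equation}
with $h=f$ exactly when the states commute \cite{ANSV08,IRS17}.

Wilde set \eqref{eq:holevo} and \eqref{eq:fvdg} side by side in his study of recoverability for $F_H$ \cite{W18}. The comparison shows that each fidelity does better on one side: Holevo's gives the better lower bound, and Uhlmann's the better upper bound. This suggests a question. If both fidelities are known, can $T$ lie anywhere between $1-h$ and $\sqrt{1-f^2}$, or do the two together carry more information?

They do carry more. The main result of this paper is that any two distinct states on a separable Hilbert space satisfy
\begin{equation}
T\geq(1-f)\sqrt{\frac{1-h}{1+h-2f}},\label{eq:main}
\end{equation}
and that no further constraint exists. That is, every triple $(T,f,h)$ with $0\leq f<1$ that obeys \eqref{eq:fh}, \eqref{eq:main}, and the upper bound in \eqref{eq:fvdg} comes from two qutrit states.

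Squaring \eqref{eq:main} turns it into Holevo's lower bound with a remainder term:
\begin{equation}
T^2\geq(1-h)^2+\frac{1-h}{1+h-2f}\,(f-h)^2.\label{eq:remainder}
\end{equation}
The remainder is positive for every non-commuting pair, and it can dominate. For $f=0.9$ and $h=0.82$, the inequalities \eqref{eq:holevo} and \eqref{eq:fvdg} give $T\geq0.18$, whereas the least possible value is $0.3$. When $h=f^2$, the bound \eqref{eq:main} meets the upper bound $\sqrt{1-f^2}$, and its ratio to $1-h$ diverges as $f\to1$.

The closest earlier work that I know of is Audenaert's \cite{A14}, which gives the best dimension-independent inequalities between several distinguishability measures, taken two at a time. Iten, Renes, and Sutter compared $h$ with $f$ and with $T$ \cite{IRS17}, and saturation of \eqref{eq:fvdg} was studied in \cite{LKAT22}. Joint ranges of classical divergences are well understood \cite{HV11,GSS14}, but classical distributions always have $h=f$.

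The pairwise relations above do not imply \eqref{eq:main}. For $0<q<1$, the triple $(T,f,h)=(1-q,\sqrt q,q)$ satisfies \eqref{eq:holevo}--\eqref{eq:fh} and violates \eqref{eq:main}. If $h$ is replaced by the Chernoff quantity $\inf_{0<\alpha<1}\Tr\{\rho^\alpha\sigma^{1-\alpha}\}$ considered in \cite{A14}, this triple is even attained, by $\rho=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(q,1-q)$. Thus \eqref{eq:main} fails for the Chernoff quantity, although that quantity agrees with $h$ on pure states.

The proof borrows three ideas. The trace distance is tested with the observable of Powers and St{\o}rmer \cite{PS70}. Uhlmann's optimal purifications \cite{U76} are then taken for the operators $\sqrt\rho$ and $\sqrt\sigma$, in place of the states. Finally, a lemma of Ando on geometric means of block matrices \cite{Ando16} connects these two steps and reduces the problem to an inequality between numbers.

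Section~\ref{sec:background} fixes notation. Section~\ref{sec:general} proves the inequality for positive semi-definite operators of arbitrary trace, and Section~\ref{sec:range} deduces the joint range for states. The appendices treat the cases of equality and Matsumoto's fidelity.

\section{Background and Notation}\label{sec:background}

Hilbert spaces are finite-dimensional unless stated otherwise. I use two standard facts. First, $|\Tr\{Z\}|\leq\Vert Z\Vert_1$, and $\Tr\{Z\}=\Vert Z\Vert_1$ holds exactly when $Z\geq0$. Second, for $K,L\geq0$,
\begin{equation}
\begin{pmatrix}K&C\\C^\dag&L\end{pmatrix}\geq0\label{eq:block}
\end{equation}
if and only if $C=K^{1/2}NL^{1/2}$ for a contraction $N$ \cite[Chapter~1]{Bha07}.

Let $\rho$ and $\sigma$ be positive semi-definite, not necessarily normalized, and keep the definitions in \eqref{eq:defs}. Set
\begin{equation}
A\equiv\sqrt\rho,\quad B\equiv\sqrt\sigma,\quad S\equiv A+B,\quad D\equiv A-B.
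\end{equation}
With $m\equiv\frac12\Tr\{\rho+\sigma\}$, define
\begin{equation}
\eta\equiv m-h,\qquad\beta\equiv m-f,\qquad\varepsilon\equiv2\beta-\eta.
\end{equation}
Here $2\eta=\Tr\{D^2\}$ is the squared Hellinger distance and $2\beta$ is the squared Bures distance. Since $h\leq f$, we have $\varepsilon\leq\beta\leq\eta$. Each of $T$, $\eta$, and $\beta$ is additive over direct sums, is homogeneous of degree one in $(\rho,\sigma)$, and vanishes when $\rho=\sigma$. In particular, we may discard the common kernel of $\rho$ and $\sigma$ and suppose that $S$ is positive definite.

Let $\Pi$ be the spectral projection of $D$ for $[0,\infty)$. Define the reflection and the pinching
\begin{equation}
J\equiv2\Pi-I,\qquad\mathcal{P}(Z)\equiv\tfrac12(Z+JZJ).
\end{equation}
Then $JD=DJ=|D|$. Because $\rho-\sigma=\frac12(DS+SD)$, we get
\begin{equation}
2T\geq\Tr\{J(\rho-\sigma)\}=\Tr\{|D|S\}.\label{eq:PS}
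\end{equation}
The argument of Powers and St{\o}rmer concludes from here that $T\geq\eta$, since $S\geq\pm D$ gives $\Tr\{|D|S\}\geq\Tr\{D^2\}$. The next section replaces this last estimate by a sharper one.

\section{General statement for positive operators}\label{sec:general}

The first lemma bounds $\varepsilon$ from below by a weighted distance between factors of $A$ and $B$.

\begin{lemma}\label{lem:factor}
There are operators $X$ and $Y$ with $XX^\dag=A$ and $YY^\dag=B$ such that
\begin{equation}
2\varepsilon\geq\Tr\{(X-Y)^\dag S(X-Y)\}.\label{eq:factor}
\end{equation}
\end{lemma}

\begin{proof}
Take $X=A^{1/2}$ and $Y=B^{1/2}W$, where the unitary $W$ is chosen by polar decomposition so that $M\equiv X^\dag Y\geq0$. Put $P\equiv X^\dag X$ and $Q\equiv Y^\dag Y$. Then
\begin{equation}
\Tr\{P^2+Q^2\}=2m,\qquad\Tr\{M^2\}=\Tr\{MM^\dag\}=h.
\end{equation}
Since $AB=XMY^\dag$, H\"older's inequality gives
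\begin{equation}
f\leq\Vert XM^{1/2}\Vert_2\Vert YM^{1/2}\Vert_2\leq\tfrac12\Tr\{(P+Q)M\}.
\end{equation}
As $S=XX^\dag+YY^\dag$, the right side of \eqref{eq:factor} equals
\begin{align}
&\Vert P-M\Vert_2^2+\Vert M-Q\Vert_2^2\nonumber\\
&\qquad=2m+2h-2\Tr\{(P+Q)M\}\nonumber\\
&\qquad\leq2m+2h-4f,
\end{align}
and the last expression is $2\varepsilon$.
\end{proof}

The second lemma bounds the weight $S$ from below by an operator that commutes with $J$. The decomposition \eqref{eq:decomp} is the one behind Matsumoto's reverse test \cite{Mat10}. The step \eqref{eq:ando} is a special case of Ando's lemma \cite{Ando16}, and I include its short proof.

\begin{lemma}\label{lem:frame}
Suppose that $S>0$. There is a basis $\{|v_i\rangle\}_i$, not necessarily orthonormal, with $J|v_i\rangle=\kappa_i|v_i\rangle$ and $\kappa_i=\pm1$, and there are numbers $a_i,b_i\geq0$ with $a_i^2+b_i^2=1$ and $\kappa_i(a_i-b_i)\geq0$, such that
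\begin{equation}
\mathcal{P}(A)=\sum_ia_i^2\proj{v_i},\quad\mathcal{P}(B)=\sum_ib_i^2\proj{v_i},\label{eq:decomp}
\end{equation}
and
\begin{equation}
S\geq R\equiv\sum_i(a_i-b_i)^2\proj{v_i}.\label{eq:SR}
\end{equation}
\end{lemma}

\begin{proof}
The operator $G\equiv\mathcal{P}(S)^{1/2}$ is invertible and commutes with $J$. Let $A'\equiv G^{-1}AG^{-1}$ and $B'\equiv G^{-1}BG^{-1}$. Then $\mathcal{P}(A')+\mathcal{P}(B')=I$, so that $J$, $\mathcal{P}(A')$, and $\mathcal{P}(B')$ have a common orthonormal eigenbasis $\{|e_i\rangle\}_i$. Call the respective eigenvalues $\kappa_i$, $a_i^2$, and $b_i^2$, and put $|v_i\rangle\equiv G|e_i\rangle$. This gives \eqref{eq:decomp}.

The difference $A'-B'=G^{-1}DG^{-1}$ commutes with $J$, and $J(A'-B')=G^{-1}|D|G^{-1}\geq0$. Hence $\kappa_i(a_i-b_i)\geq0$. Moreover, $A'$ and $B'$ have the same off-diagonal block with respect to the eigenspaces of $J$:
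\begin{equation}
A'=\begin{pmatrix}a_+^2&C\\C^\dag&a_-^2\end{pmatrix},\qquad
B'=\begin{pmatrix}b_+^2&C\\C^\dag&b_-^2\end{pmatrix},
\end{equation}
where $a_\pm$ and $b_\pm$ are the diagonal matrices with entries $a_i$ and $b_i$. I claim that
\begin{equation}
\Gamma\equiv\begin{pmatrix}a_+b_+&C\\C^\dag&a_-b_-\end{pmatrix}\geq0.\label{eq:ando}
\end{equation}
By adding $\delta I$ to $A'$ and $B'$ and letting $\delta\downarrow0$, it suffices to prove this for invertible $a_\pm$ and $b_\pm$. By \eqref{eq:block}, both $N_a\equiv a_+^{-1}Ca_-^{-1}$ and $N_b\equiv b_+^{-1}Cb_-^{-1}$ are contractions. Let $N\equiv(a_+b_+)^{-1/2}C(a_-b_-)^{-1/2}$ and $E\equiv(b_+a_+^{-1})^{1/2}$. Then
\begin{equation}
ENN^\dag E^{-1}=N_aN_b^\dag.
\end{equation}
So $NN^\dag$ has spectral radius at most one, $N$ is a contraction, and \eqref{eq:ando} follows. Finally, $S-R=2G\Gamma G\geq0$.
\end{proof}

\begin{theorem}\label{thm:general}
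Let $\rho$ and $\sigma$ be positive semi-definite trace-class operators on a separable Hilbert space. Then
\begin{equation}
\eta\,(T^2+\beta^2)\leq2\beta T^2.\label{eq:general}
\end{equation}
If $\rho\neq\sigma$, then $\varepsilon>0$, and \eqref{eq:general} is equivalent to $T\geq\beta\sqrt{\eta/\varepsilon}$.
\end{theorem}

\begin{proof}
For $\rho\neq\sigma$ we have $T,\eta>0$, so \eqref{eq:general} forces $\beta>0$. Written as $T^2\varepsilon\geq\beta^2\eta$, it then gives the second assertion.

It suffices to prove \eqref{eq:general} in finite dimensions. Indeed, the finite-rank spectral truncations of $\rho$ and $\sigma$ converge in trace norm, and their square roots converge in Hilbert--Schmidt norm, so $T$, $\eta$, and $\beta$ converge. We may also suppose that $\rho\neq\sigma$ and $S>0$.

Take the objects provided by Lemmas~\ref{lem:factor} and~\ref{lem:frame}, and define
\begin{align}
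x_i&\equiv\Vert X^\dag|v_i\rangle\Vert=\langle v_i|A|v_i\rangle^{1/2},\\
y_i&\equiv\Vert Y^\dag|v_i\rangle\Vert=\langle v_i|B|v_i\rangle^{1/2}.
\end{align}
Observe that
\begin{equation}
\kappa_i(x_i^2-y_i^2)=\langle v_i|JD|v_i\rangle\geq0.\label{eq:sign}
\end{equation}
Therefore the numbers
\begin{equation}
p_i\equiv(a_i-b_i)(x_i-y_i),\quad q_i\equiv(a_i+b_i)(x_i+y_i)
\end{equation}
satisfy $0\leq p_i\leq q_i$, and $q_i>0$ because $S>0$. I now estimate $\eta$, $\varepsilon$, and $T$ in terms of them.

Since $D=\mathcal{P}(D)=\sum_i(a_i^2-b_i^2)\proj{v_i}$, we have
\begin{equation}
2\eta=\sum_i(a_i^2-b_i^2)\langle v_i|D|v_i\rangle=\sum_ip_iq_i.\label{eq:eta}
\end{equation}
Next, \eqref{eq:factor}, \eqref{eq:SR}, and the reverse triangle inequality give
\begin{align}
2\varepsilon&\geq\Tr\{(X-Y)^\dag S(X-Y)\}\nonumber\\
&\geq\sum_i(a_i-b_i)^2\left\Vert X^\dag|v_i\rangle-Y^\dag|v_i\rangle\right\Vert^2\label{eq:eps1}\\
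&\geq\sum_ip_i^2.\label{eq:eps2}
\end{align}

For $T$, evaluate the right side of \eqref{eq:PS} in two ways. Expanding $|D|=JD$ gives
\begin{equation}
\Tr\{|D|S\}=\sum_i\kappa_i(a_i^2-b_i^2)(x_i^2+y_i^2).
\end{equation}
Since $|D|$ commutes with $J$, we may instead replace $S$ by $\mathcal{P}(S)$ and expand that operator, which gives
\begin{equation}
\Tr\{|D|S\}=\sum_i\kappa_i(a_i^2+b_i^2)(x_i^2-y_i^2).
\end{equation}
The average of the two expressions is $\sum_i\kappa_i(a_i^2x_i^2-b_i^2y_i^2)$. Each of its terms is non-negative, by Lemma~\ref{lem:frame} and \eqref{eq:sign}. The identities
\begin{align}
a_ix_i+b_iy_i&=\tfrac12(p_i+q_i),\\
(a_ix_i-b_iy_i)^2&=p_iq_i+(a_iy_i-b_ix_i)^2
\end{align}
therefore yield
\begin{align}
2T&\geq\sum_i\frac{p_i+q_i}{2}\sqrt{p_iq_i+(a_iy_i-b_ix_i)^2}\nonumber\\
&\geq\sum_i\frac{p_i+q_i}{2}\sqrt{p_iq_i}.\label{eq:T}
\end{align}

It remains to combine these estimates. For the indices with $p_i>0$, let
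\begin{equation}
w_i\equiv\frac{p_iq_i}{2\eta},\qquad u_i\equiv\sqrt{p_i/q_i}\in(0,1].
\end{equation}
The $w_i$ sum to one by \eqref{eq:eta}. Put $\bar u\equiv\sum_iw_iu_i>0$. From \eqref{eq:eps2},
\begin{equation}
\varepsilon/\eta\geq\sum_iw_iu_i^2\geq\bar u^2,\label{eq:ubar}
\end{equation}
so that $u\equiv\sqrt{\varepsilon/\eta}$ lies in $[\bar u,1]$. The function $\varphi(z)\equiv\frac12(z+z^{-1})$ is strictly convex and strictly decreasing on $(0,1]$. Hence \eqref{eq:T} implies
\begin{equation}
T/\eta\geq\sum_iw_i\varphi(u_i)\geq\varphi(\bar u)\geq\varphi(u).\label{eq:jensen}
\end{equation}
Since $\eta\varphi(u)=\frac12(\eta+\varepsilon)\sqrt{\eta/\varepsilon}=\beta\sqrt{\eta/\varepsilon}$, this proves \eqref{eq:general}.
\end{proof}

The theorem can be restated as a family of continuity bounds for the absolute value $|K|=(K^\dag K)^{1/2}$.

\begin{corollary}\label{cor:matrix}
For square matrices $K$ and $L$ of the same size and for $\theta\in[0,\pi/2]$,
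\begin{multline}
\big\Vert\,|K|-|L|\,\big\Vert_2^2\leq\cos\theta\,(1+\cos\theta)\,\Vert K-L\Vert_2^2\\
+\sin\theta\,(1-\cos\theta)\,\Vert K^\dag K-L^\dag L\Vert_1.\label{eq:matrix}
\end{multline}
Equality holds for $K=|0\rangle\langle\psi|$ and $L=|0\rangle\langle\phi|$, where all vectors have unit norm and $\langle\psi|\phi\rangle=\cos\theta$.
\end{corollary}

\begin{proof}
Take $\rho=K^\dag K$ and $\sigma=L^\dag L$, which we may suppose distinct. Theorem~\ref{thm:general} gives $\beta\leq T$ and $\eta\leq T\gamma(\beta/T)$, where $\gamma(z)\equiv2z/(1+z^2)$ is concave on $[0,1]$. Bounding $\gamma$ by its tangent at $z=\tan(\theta/2)$ gives
\begin{equation}
\eta\leq\cos\theta\,(1+\cos\theta)\,\beta+\sin\theta\,(1-\cos\theta)\,T.
\end{equation}
The polar decompositions of $K$ and $L$ show that $|\Tr\{K^\dag L\}|\leq f$, so $2\beta\leq\Vert K-L\Vert_2^2$, and \eqref{eq:matrix} follows. In the stated example, the three norm expressions in \eqref{eq:matrix} equal $2\sin^2\theta$, $2(1-\cos\theta)$, and $2\sin\theta$, which gives equality.
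\end{proof}

At $\theta=0$, \eqref{eq:matrix} is the Araki--Yamagami inequality \cite{AY81}, and at $\theta=\pi/2$ it is the Powers--St{\o}rmer inequality. The intermediate cases do not follow from these two, since both are strict on the rank-one example when $0<\theta<\pi/2$.

\section{Application to the two fidelities}\label{sec:range}

For states, $\eta=1-h$, $\beta=1-f$, and $\varepsilon=1+h-2f$, so Theorem~\ref{thm:general} becomes \eqref{eq:main}. The form \eqref{eq:remainder} follows from the identity $\beta^2=\eta\varepsilon+(\eta-\beta)^2$. Equal states give the single point $(T,f,h)=(0,1,1)$, and the next theorem describes all other points.

\begin{theorem}\label{thm:range}
A triple $(T,f,h)$ arises from two distinct states on a separable Hilbert space if and only if $0\leq f<1$, $f^2\leq h\leq f$, and
\begin{equation}
(1-f)\sqrt{\frac{1-h}{1+h-2f}}\leq T\leq\sqrt{1-f^2}.\label{eq:range}
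\end{equation}
Every such triple arises from two qutrit states.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:fvdg}, \eqref{eq:fh}, and Theorem~\ref{thm:general}.

For sufficiency, let $s\in(0,1]$, $c\equiv\sqrt{1-s^2}$, $\nu\in[0,c]$, and $r\equiv\sqrt{c^2-\nu^2}$. The qubit states
\begin{equation}
\tau_\pm\equiv\frac12\begin{pmatrix}1\pm s&r\\r&1\mp s\end{pmatrix}
\end{equation}
have determinant $\nu^2/4$. They satisfy $\Tr\{\tau_+\tau_-\}=c^2-\nu^2/2$ and $\frac12\Vert\tau_+-\tau_-\Vert_1=s$. By the Cayley--Hamilton theorem, $\sqrt{\tau_\pm}=(\tau_\pm+\frac\nu2I)/\sqrt{1+\nu}$. Also, $\Vert Z\Vert_1^2=\Vert Z\Vert_2^2+2|\det Z|$ for every $2\times2$ matrix $Z$. It follows that
\begin{equation}
\Tr\{\sqrt{\tau_+}\sqrt{\tau_-}\}=1-\frac{s^2}{1+\nu},\quad\Vert\sqrt{\tau_+}\sqrt{\tau_-}\Vert_1=c.
\end{equation}
Now pass these states through an erasure channel. For $\lambda\in(0,1]$, the qutrit states
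\begin{equation}
\rho=\lambda\tau_+\oplus(1-\lambda),\qquad\sigma=\lambda\tau_-\oplus(1-\lambda)\label{eq:qutrit}
\end{equation}
have
\begin{equation}
T=\lambda s,\qquad\beta=\lambda(1-c),\qquad\eta=\frac{\lambda s^2}{1+\nu}.\label{eq:values}
\end{equation}

Given a triple as in the statement, set $\beta=1-f$. The lower bound in \eqref{eq:range} and $h\leq f$ imply $0<\beta\leq T$. Choose
\begin{equation}
\lambda=\frac{T^2+\beta^2}{2\beta},\quad s=\frac{2\beta T}{T^2+\beta^2},\quad c=\frac{T^2-\beta^2}{T^2+\beta^2}.
\end{equation}
The upper bound in \eqref{eq:range} says precisely that $\lambda\leq1$, and \eqref{eq:values} returns the prescribed $T$ and $\beta$. As $\nu$ decreases from $c$ to $0$, the value of $\eta$ in \eqref{eq:values} increases continuously from $\beta$ to $2\beta T^2/(T^2+\beta^2)$. The prescribed value $1-h$ lies in this interval, by $h\leq f$ and the lower bound in \eqref{eq:range}.
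\end{proof}

The minimum of $T$ for given $f$ and $h$ is attained by \eqref{eq:qutrit} with
\begin{equation}
\nu=0,\qquad\lambda=\frac{(1-f)^2}{1+h-2f},\qquad c=\frac{f-h}{1-f}.\label{eq:extremal}
\end{equation}
This pair consists of two pure states with overlap $c$, erased with probability $1-\lambda$. Since the least error probability in discriminating two equiprobable states is $(1-T)/2$, no pair with the same two fidelities is harder to discriminate.

Finally, the remainder in \eqref{eq:remainder} has a meaning in terms of data processing. Its prefactor $\eta/\varepsilon$ is at least one, so
\begin{equation}
T^2\geq(1-h)^2+(f-h)^2.\label{eq:simple}
\end{equation}
Pure states with overlap tending to zero show that the coefficient of $(f-h)^2$ cannot be increased. By the theorem of Fuchs and Caves \cite{FC95}, some measurement channel $\mathcal{M}$ satisfies $\sqrt{F_H}(\mathcal{M}(\rho),\mathcal{M}(\sigma))=f$, and no measurement gives a smaller value. Thus $f-h$ is the least increase of $\sqrt{F_H}$ under a measurement. For a positive definite state $\sigma$ in finite dimensions, \cite[Theorem~2]{W18} bounds this increase by
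\begin{equation}
f-h\geq\frac{\pi^2}{432}\lambda_{\min}(\sigma)\Vert\mathcal{R}(\mathcal{M}(\rho))-\rho\Vert_1^3,
\end{equation}
where $\mathcal{R}$ is the Petz recovery map for $\sigma$ and $\mathcal{M}$. By \eqref{eq:simple}, the slack $\sqrt{T^2-(1-h)^2}$ in Holevo's lower bound controls the same recovery error.

\appendices

\section{Cases of equality}

Erased pure states are essentially the only non-commuting pairs that saturate the new bound.

\begin{theorem}\label{thm:equality}
Let $\rho\neq\sigma$ be positive semi-definite operators on a finite-dimensional space $\mathcal{H}$. Equality holds in \eqref{eq:general} if and only if $\rho=\omega\oplus\rho_1$ and $\sigma=\omega\oplus\sigma_1$ for an orthogonal decomposition $\mathcal{H}=\mathcal{H}_0\oplus\mathcal{H}_1$, where either
\begin{enumerate}
\item[(i)] $\rho_1\sigma_1=0$, or
\item[(ii)] $\mathcal{H}_1\cong\mathcal{K}\otimes\mathbb{C}^2$, $\rho_1=\tau\otimes\proj{\psi}$, and $\sigma_1=\tau\otimes\proj{\phi}$, with $\tau\geq0$ and unit vectors $|\psi\rangle$ and $|\phi\rangle$.
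\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), $T=\beta=\eta$. In case (ii), \eqref{eq:values} holds with $\lambda=\Tr\{\tau\}$, $c=|\langle\psi|\phi\rangle|$, and $\nu=0$. Both give equality.

Conversely, suppose that equality holds. Any common kernel can be placed in $\mathcal{H}_0$, so assume $S>0$ and use the notation from the proof of Theorem~\ref{thm:general}. All steps in \eqref{eq:jensen} are then equalities. Hence \eqref{eq:PS} and \eqref{eq:T} are equalities, and $u_i=u$ whenever $p_i>0$. It follows that \eqref{eq:ubar}, \eqref{eq:eps1}, and \eqref{eq:eps2} are equalities as well.

Let $\mathcal{H}_0\equiv\ker D$ and $\mathcal{H}_1\equiv\mathcal{H}_0^\perp$. Equality in \eqref{eq:T} makes $(x_i,y_i)$ a positive multiple of $(a_i,b_i)$ for every $i$. If $p_i=0$, then $a_i=b_i$ and $x_i=y_i$, so $|v_i\rangle\in\mathcal{H}_0$ by \eqref{eq:sign}. If $p_i>0$, then $|a_i-b_i|/(a_i+b_i)=u$. In that case $(a_i,b_i)$ equals $(a,b)$ for $\kappa_i=1$ and $(b,a)$ for $\kappa_i=-1$, where $a>b\geq0$ depend only on $u$. Put $s\equiv a^2-b^2$, $c\equiv2ab$, and
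\begin{equation}
\Lambda\equiv\sum_{i:\,p_i>0}\proj{v_i}=|D|/s.
\end{equation}
The vectors in this sum span $\mathcal{H}_1$. We have $\mathcal{P}(S)=S_0\oplus\Lambda$ for some $S_0\geq0$ on $\mathcal{H}_0$, and $R=(1-c)\Lambda$.

The operator $O\equiv S-\mathcal{P}(S)$ anticommutes with $J$. Equality in \eqref{eq:PS} gives $J(\rho-\sigma)\geq0$, so $J$ commutes with $DS+SD$. Thus $DO+OD=0$, and $O$ commutes with $|D|=JD$. In particular, $O$ preserves $\mathcal{H}_0$. Since $J$ is the identity on $\mathcal{H}_0$ and anticommutes with $O$, the operator $O$ vanishes there. Hence $A$ and $B$ preserve $\mathcal{H}_0$ and both equal $S_0/2$ on it. On $\mathcal{H}_1$ they are
\begin{equation}
A_1=\tfrac12\Lambda(I+sJ+N),\quad B_1=\tfrac12\Lambda(I-sJ+N),\label{eq:A1}
\end{equation}
where $N\equiv\Lambda^{-1}O$ is Hermitian, commutes with $\Lambda$, and anticommutes with $J$. Positivity of $A_1$ and $JB_1J$ gives $(sJ+N)^2\leq I$, that is, $N^2\leq c^2I$. If $c=0$, then $s=1$ and $N=0$, which is case (i).

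Suppose now that $c>0$. Equality in \eqref{eq:eps2} gives $b_iX^\dag|v_i\rangle=a_iY^\dag|v_i\rangle$ whenever $p_i>0$. So on $\mathcal{H}_1$ we have $(X-Y)^\dag=X^\dag V$, where $V$ equals $(a-b)/a$ on the $+1$ eigenspace of $J$ and $-(a-b)/b$ on the $-1$ eigenspace. The compression of $(X-Y)(X-Y)^\dag$ to $\mathcal{H}_1$ is therefore
\begin{equation}
VA_1V=(1-c)\Lambda(I-N/c).
\end{equation}
On the other hand, $S-R=S_0\oplus\Lambda(cI+N)$. Equality in \eqref{eq:eps1} says that $\Tr\{(S-R)(X-Y)(X-Y)^\dag\}=0$. Both direct summands contribute non-negatively, so $\Tr\{\Lambda^2(c^2I-N^2)\}=0$, and hence $N^2=c^2I$.

Thus $J$ and $N/c$ are anticommuting Hermitian unitaries on $\mathcal{H}_1$. They induce a factorization $\mathcal{H}_1\cong\mathcal{K}\otimes\mathbb{C}^2$ in which they act as two Pauli matrices on $\mathbb{C}^2$. The operator $\Lambda$ commutes with both, so it acts on $\mathcal{K}$ alone. Since $s^2+c^2=1$, the operators $\frac12(I\pm sJ+N)$ act as rank-one projections on $\mathbb{C}^2$. Squaring \eqref{eq:A1} gives case (ii).
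\end{proof}

For states with $f^2<h<f$, equality requires case (ii) with $\omega\neq0$. So qutrits cannot be replaced by qubits in Theorem~\ref{thm:range}.

\section{The joint range with Matsumoto's fidelity}

The pair \eqref{eq:extremal} is also extremal for a third fidelity. The geometric mean $\rho\#\sigma$ is the largest Hermitian $C$ for which \eqref{eq:block} holds with $K=\rho$ and $L=\sigma$ \cite[Chapter~4]{Bha07}. It is positive semi-definite, homogeneous, and compatible with direct sums. It equals $\sqrt\rho\sqrt\sigma$ for commuting states, and it vanishes when the supports intersect trivially. Matsumoto's root fidelity is $g\equiv\Tr\{\rho\#\sigma\}$, and it is known that $g\leq h\leq f$ \cite{Mat10,CS20}.

\begin{theorem}
A triple $(g,h,f)$ arises from two finite-dimensional states if and only if either $0\leq g=h=f\leq1$, or $f^2\leq h<f$ and
\begin{equation}
0\leq g\leq\frac{h-f^2}{1+h-2f}.\label{eq:matsumoto}
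\end{equation}
\end{theorem}

\begin{proof}
If $h=f$, the states commute and $g=h$. Commuting states attain every common value in $[0,1]$.

Suppose that $h<f$. By \eqref{eq:block}, $C\equiv\rho\#\sigma=AUB$ for a contraction $U$. Choose a unitary $W$ with $\Tr\{AWB\}=f$. The sesquilinear form $\langle K,L\rangle\equiv\Tr\{K^\dag ALB\}$ is positive semi-definite, and
\begin{equation}
\langle I,I\rangle=h,\qquad\langle I,W\rangle=f,\qquad\langle I,U\rangle=g.
\end{equation}
We have $\langle W,W\rangle\leq\Vert A\Vert_2\Vert B\Vert_2=1$. Since $C\geq0$, we also have $|\langle K,U\rangle|=|\Tr\{K^\dag C\}|\leq g$ for every contraction $K$. Consequently, for $c\in[0,1]$ and $Z\equiv I-cW-(1-c)U$,
\begin{align}
0\leq\langle Z,Z\rangle&\leq h+c^2+(1-c)^2g+2c(1-c)g\nonumber\\
&\qquad-2cf-2(1-c)g\nonumber\\
&=h+c^2-2cf-(1-c)^2g.
\end{align}
With $c$ and $\lambda$ as in \eqref{eq:extremal}, this reads $g\leq1-\lambda$, which is the upper bound in \eqref{eq:matsumoto}.

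For the converse, fix $f^2\leq h<f$. The pair given by \eqref{eq:qutrit} and \eqref{eq:extremal} has these fidelities and $g=1-\lambda$. For a second pair, take the direct sum of two pure states with overlap $h/f$, weighted by $f^2/h$, and two orthogonal pure states, weighted by $1-f^2/h$. It has the same $f$ and $h$, and $g=0$. Weighted direct sums of the two pairs give every intermediate value of $g$.
\end{proof}

\end{document}
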